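# THE SIZE OF THE LAGRANGIAN SEARCH TREE IN THE RANDOM TWO-MACHINE FLOW SHOP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van de Velde's branch-and-bound algorithm for minimizing total completion time in a two-machine flow shop is analyzed on $n$ jobs whose processing times are independent and uniformly distributed on a real interval. The gap between the optimum and its Lagrangian bound has order $n^{7/6}$ in probability, with or without the one-pass perturbation of the multipliers. An $O(n\log n)$ heuristic comes within the same order of the bound. If the search starts from the value of this heuristic, then with high probability the tree has $(n!)^{7/12+o(1)}$ nodes without the algorithm's three dominance rules, and $(n!)^{1/2+o(1)}$ nodes with them. No initial upper bound or search order gives smaller exponents. With the Ignall and Schrage bounds in place of the Lagrangian bound, the tree has $(n!)^{1-o(1)}$ nodes in both cases.

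**Keywords**

Flow shop scheduling, Lagrangian relaxation, branch-and-bound, dominance rules, probabilistic analysis.

## 1. Introduction

In a two-machine flow shop, each of $n$ jobs is processed first on machine 1 and then on machine 2. Job $j$ needs uninterrupted periods of length $a_j$ and $b_j$, and neither machine can work on two jobs at once. The problem $F2||\sum C_j$ asks for a job sequence that minimizes the sum of the completion times on machine 2. It is strongly NP-hard [6].

Ignall and Schrage [9] solved small instances by building the sequence from the front, with one lower bound for each machine. Van de Velde [15] showed that their two bounds are the extreme members of a family of Lagrangian bounds. His algorithm selects the best member, improves it by perturbing the multipliers, derives precedence constraints from it, and applies three dominance rules. On random instances, it needed far fewer nodes. Stronger bounds and faster algorithms have followed [2, 3, 7, 8], and their search trees have likewise been compared by experiment.

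We ask how large van de Velde's tree is on a random instance, and how much each ingredient contributes. For independent, continuous uniform processing times, the number of nodes turns out to be $(n!)^{\alpha+o(1)}$ with high probability, with $\alpha$ as in table 1. The upper estimates assume an initial upper bound at least as good as that of a simple merging heuristic. The lower estimates hold for every initial upper bound and search order. The perturbation does not affect the exponents, and with high probability no precedence constraint is derived at all.

*Table 1. The exponent $\alpha$.*

| Lower bound | Without dominance rules | With the three rules |
|---|---|---|
| Ignall and Schrage | 1 | 1 |
| Lagrangian | 7/12 | 1/2 |

The closest probabilistic results for this problem are due to Kaminsky and Simchi-Levi [11] and Xia, Shanthikumar and Glynn [16]. For more general distributions and any fixed number of machines, they prove that sequencing by total processing time is asymptotically optimal. That rule leaves the random difference between the machine loads uncorrected, at a cost of order $n^{3/2}$. In the uniform two-machine case, we reduce the error to $O(n^{7/6})$ and show that this is the exact order of the Lagrangian gap.

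Search trees on random instances have been studied for other problems. Dey, Dubey and Molinaro [4] bound the tree for binary programs by counting solutions whose Lagrangian value lies within the gap; our upper estimates follow this principle. Frieze and Pegden [5] obtain lower estimates for the Euclidean travelling salesman problem from a gap between bound and optimum. We know of no earlier matching estimates for a flow shop algorithm.

Section 2 determines the gap. Section 3 treats the tree that results from bounding alone, and section 4 adds the dominance rules. Section 5 discusses the scope of the results.

## 2. The relaxation

All $a_j$ and $b_j$ are independent and uniform on $[0,1]$. Any other fixed interval of non-negative reals, such as $[1,10]$, gives the same results. Indeed, adding a constant to all processing times does not affect dominance, and it shifts all objective values and bounds by a common amount, up to $O(n)$.

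We write w.h.p. for "with probability tending to 1". The symbol $\tilde O$ hides powers of $\log n$, and $\ell=\lceil\log^2n\rceil$. Ties that have probability zero are ignored.

Put $s_j=a_j+b_j$ and $d_j=a_j-b_j$, and number the jobs so that $s_1<\dots<s_n$. Job $j$ is *positive* or *negative* according to the sign of $d_j$. In a sequence $\pi$, let $\pi(k)$ be the job in position $k$, and let $A_k,B_k,S_k,D_k$ be the sums of $a,b,s,d$ over the first $k$ positions.

Let $C_k$ be the $k$th completion time on machine 2, let $TC(\pi)=\sum_kC_k$, and let $OPT$ be the optimal value. The idle time of machine 2 before $C_k$ is $I_k=C_k-B_k$, with $I_0=0$. The waiting time of $\pi(k)$ between the machines is $W_k=C_k-A_k-b_{\pi(k)}$. We have

$$C_k=\max_{t\le k}\,(A_t+B_k-B_{t-1}),\qquad I_k=\max_{t\le k}\,(D_{t-1}+a_{\pi(t)}),\tag{1}$$

$$2C_k=S_k-D_k+2I_k=S_k+b_{\pi(k)}+I_k+W_k.\tag{2}$$

Define $S_k^0=s_1+\dots+s_k$ and $Z=\frac12\sum_kS^0_k$. A pair $i<j$ is *inverted* if $j$ precedes $i$. For a complete sequence, let $Q(\pi)$ be the sum of $s_j-s_i$ over the inverted pairs. Then

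$$\sum_kS_k=2Z+Q(\pi),\tag{3}$$

$$\sum_k|s_{\pi(k)}-s_k|\le3\sqrt{Q(\pi)}.\tag{4}$$

To see (4), let $u(t)$ count the positions with $s_k\le t<s_{\pi(k)}$. Equally many positions have $s_{\pi(k)}\le t<s_k$, and these come later. Hence $Q\ge\int_0^2u^2$. The left-hand side of (4) equals $2\int_0^2u$, so the Cauchy–Schwarz inequality applies.

A node of the search tree is an initial sequence $\rho$, say of length $m$. For multipliers $\lambda_j\in[0,1]$ on the unscheduled jobs, the relaxation of [15] has value

$$L(\rho,\lambda)=TC(\rho)+\min_\pi\sum_{k>m}\Big(\lambda_{\pi(k)}(A_k+b_{\pi(k)})+(1-\lambda_{\pi(k)})(B_k+I_m)\Big),\tag{5}$$

where $\pi$ ranges over the complete sequences that begin with $\rho$. Each summand is at most $C_k$, and $I_k$ is non-decreasing. Therefore

$$L(\rho',\lambda)\le L(\rho,\lambda)\quad\text{if }\rho'\text{ is a prefix of }\rho.\tag{6}$$

If all multipliers equal $c$, then (5) is solved by sorting on $q_j=ca_j+(1-c)b_j$. The *Ignall and Schrage bound* is the larger of the values for $c=0$ and $c=1$.

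The perturbation procedure of [15, section 2.2] starts from a constant $c$ and changes the multipliers one at a time, each at most once. With $\gamma_j=\lambda_j-c$, it maintains after every step the conditions

$$\gamma_id_j-\gamma_jd_i\le q_i-q_j\tag{7}$$

for all unscheduled jobs $j,i$ such that $j$ precedes $i$ in the $q$-order. We call every vector that can be obtained in this way *admissible* for the node. Constant vectors are included.

A *Lagrangian bound* is the maximum of $L(\rho,\lambda)$ over any set of admissible vectors that contains the constant vector $1/2$. This covers the exact search over $c$ and the search over 21 values in [15], with or without perturbation in each node. One may also use that machine 2 cannot resume before some unscheduled job has left machine 1. This adds at most $n$ to a bound and affects none of our arguments.

We regard job $j$ as the point $(a_j,b_j)$. The sum $a+b$ has density $w(s)=\min\{s,2-s\}$.

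**LEMMA 1**

W.h.p., the following statements hold.

(a) Every set of area $x$ that is cut from the unit square by at most four half-planes contains between $nx/2-\ell$ and $2nx+\ell$ jobs.

(b) $|d_1+\dots+d_k|\le s_k\sqrt n\log n$ for all $k$.

(c) Any $\ell$ consecutively numbered jobs include one with $d_j>w(s_j)/2$ and one with $d_j<-w(s_j)/2$.

*Proof*

By rounding the half-planes, each set in (a) is enclosed between two members of a fixed family of $n^{O(1)}$ sets whose areas differ by at most $1/n$. Apply Chernoff's bounds to this family. Given $s_1,\dots,s_n$, the $d_j$ are independent and uniform on $[-w(s_j),w(s_j)]$. Hence (b) follows from Hoeffding's inequality, and (c) fails with probability at most $2n(3/4)^\ell$. □

From now on we assume (a)–(c). The points for which $s$ lies in a given subinterval of $[0,2]$ of length $x$ cover an area between $x^2/4$ and $x$. So, for $i<j$,

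$$\frac{j-i-\ell}{2n}\le s_j-s_i=O\Big(\sqrt{(j-i+\ell)/n}\Big).\tag{8}$$

### 2.1. A MERGING HEURISTIC

We *merge* a list of positive jobs and a list of negative jobs as follows. If the sum of $d_j$ over the jobs merged so far is at most 0, select the next positive job. Otherwise, select the next negative job. The sum then stays in $[-1,1]$. This is the one-dimensional case of compact vector summation, a familiar tool in shop scheduling [13].

The heuristic merges the positive and the negative jobs, each listed by increasing $s_j$. When the required list is empty, it appends the remainder of the other list. This takes $O(n\log n)$ time. Let $H$ be the resulting objective value.

**LEMMA 2**

For every $\eta>0$ there are constants $c_1,c_2>0$ such that, for large $n$, with probability at least $1-\eta$,

$$Z+c_1n^{7/6}\le OPT\le H\le Z+c_2n^{7/6}.$$

*Proof*

Fix $\kappa>0$. By lemma 1(a), at least $\kappa^2n^{2/3}$ jobs have $s_j\ge2-3\kappa n^{-1/6}$. For $0\le k\le\kappa^2n^{2/3}$, we thus have $S^0_{n-k}\le S_n-2k+3\kappa^3\sqrt n$. On the other hand, every sequence satisfies

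$$2C_{n-k}\ge2\max\{A_n,B_n\}-2k=S_n+|D_n|-2k.$$

In all other positions, $2C_t\ge S_t^0$. So $|D_n|\ge5\kappa^3\sqrt n$ implies $OPT\ge Z+\kappa^5n^{7/6}$. By the central limit theorem, this event has probability at least $1-\eta/4$ if $\kappa$ is small and $n$ is large.

For the upper estimate, let $P^+(t)$ and $P^-(t)$ be the sums of $|d_j|$ over the positive and the negative jobs with $s_j\le t$. Both have expectation $nF(t)$, where $F(t)=\frac14\int_0^tw^2$. The empirical distribution function of the pairs $(s_j,d_j)$ has maximum error $O(n^{-1/2})$ in probability [12]. Moreover,

$$P^\pm(t)=\int_0^1\#\{j:s_j\le t,\ \pm d_j>x\}\,dx.$$

Hence there is a constant $\Gamma\ge1$ such that, with probability at least $1-\eta/4$, we have $|P^\pm(t)-nF(t)|\le\Gamma\sqrt n$ for all $t$. Put $\delta=3\Gamma/\sqrt n$.

Suppose that the heuristic inverts $i<j$. These jobs have opposite signs; say that $j$ is positive. Considering the moment after $j$ is selected, we find $P^+(s_j)\le P^-(s_i)+1$. Thus $F(s_j)-F(s_i)\le\delta$. In the same way, every job $i$ in the appended remainder has $F(2)-F(s_i)\le\delta$, so that $2-s_i=O(n^{-1/6})$.

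The remainder therefore occupies $O(n^{2/3})$ positions. There, $|D_k|$ and $I_k$ are $O(\sqrt n)$, and elsewhere they are at most 2. By (2) and (3),

$$H\le Z+Y/2+O(n^{7/6}),$$

where $Y$ is the sum of $|s_i-s_j|$ over all pairs with $|F(s_i)-F(s_j)|\le\delta$.

The expectation of $Y$ is at most $n^2\iint w(s)w(t)|s-t|\,ds\,dt$, taken over the region $|F(s)-F(t)|\le\delta$. In this region, $|s-t|\le c_0\delta^{1/3}$ for an absolute constant $c_0$. The part with $w(s)\le2c_0\delta^{1/3}$ contributes $O(\delta^{5/3})$ to the integral. In the other part, $w$ stays within a factor 2 of $w(s)$ between $s$ and $t$, so $|s-t|=O(\delta/w(s)^2)$. This part contributes

$$O\Big(\int_{2c_0\delta^{1/3}}^1x^2(\delta/x^2)^2\,dx\Big)=O(\delta^{5/3}).$$

Since $n^2\delta^{5/3}=O(n^{7/6})$, Markov's inequality completes the proof. □

In particular, w.h.p.,

$$Z+n^{7/6}/\log n\le OPT\le H\le Z+n^{7/6}\log n.\tag{9}$$

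### 2.2. THE EFFECT OF THE PERTURBATION

Fix $0<\varepsilon\le1/5$. In this subsection and the next, implied constants may depend on $\varepsilon$. We show that conditions (7) leave little room for changing the multipliers of the long jobs.

**LEMMA 3**

Consider a node in which all jobs with $s_j>2-\varepsilon$ are unscheduled, and an admissible vector obtained from $c$. The sum of $|\gamma_i|$ over the jobs with $s_i>2-\varepsilon/3$ is $\tilde O(n^{2/3})$. If $1/4\le c\le3/4$, it is $\tilde O(n^{1/3})$.

*Proof*

Take such a job $i$ and put $x=1-q_i$, so that $x<\varepsilon/3$. Suppose that $x\ge n^{-1/3}$, and let $g=16\ell/(nx)$, which is at most $x/4$. We treat the case $d_i<0$; the other case follows by reversing the signs of $d$ and $\gamma$.

Consider the two parallelograms given by $x/4\le d\le x/2$ and either $q_i-g\le q<q_i$ or $q_i<q\le q_i+g$. Since $a=q+(1-c)d$ and $b=q-cd$, they lie in the unit square, satisfy $s>2-\varepsilon$, and have area $4\ell/n$. By lemma 1(a), they contain unscheduled jobs $j$ and $k$, respectively. Conditions (7) give

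$$-\frac{g+|d_i|\gamma_k}{d_k}\le\gamma_i\le\frac{g-|d_i|\gamma_j}{d_j},\qquad\frac{\gamma_k}{d_k}-\frac{\gamma_j}{d_j}\le\frac{2g}{d_jd_k}.$$

When $\gamma_i$ is changed, its old value 0 and its new value thus lie in an interval of length at most $4g/(d_jd_k)$. Hence $|\gamma_i|=O(\ell/(nx^3))$.

For $x\ge n^{-1/3}$, the number of jobs with $1-q_j\le x$ is $O(nx)$, and it is $O(nx^2)$ if $1/4\le c\le3/4$. Sum over dyadic ranges of $x$, and use $|\gamma_i|\le1$ for the jobs with $1-q_i<n^{-1/3}$. □

### 2.3. NODES WITH A SMALL BOUND

We now construct many long initial sequences whose bounds are close to $Z$. Fix $0\le\kappa<7/12$ and put

$$K=\lfloor n^\kappa\rfloor,\qquad h=\lceil\log n\rceil,\qquad r=\ell^2(K+\lceil\sqrt n\rceil).$$

First schedule the $h$ jobs with smallest $a_j$, in increasing order of $a_j$. We call them *starters*. Their $a_j$ sum to $\tilde O(1/n)$, while their $b_j$ are independent and uniform. So w.h.p. $D_h\le-3$ and $B_1>A_h$.

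Form $\lfloor(1-\varepsilon)n/K\rfloor$ *blocks* of $K$ consecutively numbered jobs, beginning with job 1. By lemma 1(a), all these jobs have $s_j\le2-2\varepsilon$. List the positive and the negative non-starters by increasing number. In each list, permute the members of each block arbitrarily. Then merge the two lists behind the starters, and stop just before a job with $s_j>2-\varepsilon$ is scheduled. Let $\mathcal F$ be the family of all sequences obtained in this way.

A sequence is *compact* if all its $I_k$ equal $a_{\min}=\min_ja_j$, which is the least possible value. During the merge, $-h-1\le D_k\le-2$. By (1), the members of $\mathcal F$ are compact.

**LEMMA 4**

W.h.p., $|\mathcal F|\ge n^{(1-\varepsilon)\kappa n-o(n)}$, and every $\rho\in\mathcal F$ has the following properties.

(a) It has a completion with $Q=\tilde O(K^2+n)$ in which every inverted pair $i<j$ of non-starters satisfies $j-i\le r$.

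(b) If $\rho^*$ is a compact reordering of $\rho$ with $TC(\rho^*)\le TC(\rho)$, then every prefix of $\rho^*$ has Lagrangian bound at most $Z+\tilde O(K^2+n)$.

*Proof*

Let $v$ be the lowest-numbered job with $s_v>2-\varepsilon/4$. Continue the merge until it selects a job numbered $v$ or higher, and leave that job unscheduled. Neither list runs out before this moment.

We claim that, if $j$ is selected while $i$ is unscheduled, then $\min\{j,v\}-i\le r$. Suppose not. Then $i$ and $j$ have opposite signs; by symmetry, let $j$ be positive. Put $k=i+K+\lceil\sqrt n\rceil$ and $k'=\min\{j,v\}-K$. Apart from starters, all positive jobs up to $k'$ have been merged, and no negative job beyond $k$ has been merged. Since the running sum is at most 0,

$$\sum_{k<t\le k'}\max\{d_t,0\}\le|d_1+\dots+d_k|+h.$$

We have $s_k=\Omega(n^{-1/4})$, so the right-hand side is $O(s_k\sqrt n\log n)$ by lemma 1(b). Also, $k'-k\ge r/2$, and $w(s_t)\ge\varepsilon s_k/8$ in the range of summation. By lemma 1(c), the left-hand side is $\Omega(s_k\sqrt n\,\ell)$. This contradiction proves the claim.

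There are $\Omega(n)$ jobs with $2-2\varepsilon<s_j\le2-\varepsilon$, so the claim shows that $\rho$ contains all blocks. Different permutations of the lists therefore give different sequences. If $\kappa>0$, each block allows at least $(K-h)!/2^K$ choices. This gives the estimate for $|\mathcal F|$.

Let $V$ be the set of jobs left over by the continued merge. It contains all jobs from $v$ onwards and none below $v-r$. In particular, $s_j>2-\varepsilon/3$ on $V$. We complete the sequence in two ways. In $\pi^+$, the set $V$ is sorted on the key that equals $j-r$ for positive jobs and $j$ for negative jobs. In $\pi^-$, the roles of the signs are exchanged. In both, inverted non-starters differ by at most $r$ in number. Hence

$$Q(\pi^\pm)\le2hn+\sum_{0<j-i\le r}(s_j-s_i)\le2hn+2r^2,$$

which proves (a).

When $\pi^+$ has scheduled all keys up to $t\ge v$, the current value of $D$ is

$$d_1+\dots+d_t+\sum_{t<j\le\min\{t+r,n\}}\max\{d_j,0\}.$$

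This is at least $-2\sqrt n\log n$ and at most $O(r)$. By lemma 1(c), it is $\Omega(r/\ell)$ as long as $s_{t+r}\le2-\varepsilon/8$, which accounts for $\Omega(n)$ positions. At most two jobs share a key, and at most $2r$ jobs of $V$ have a key below $v$. The same reasoning applies to $\pi^-$. If $m$ is the length of $\rho$, we conclude that in $\pi^\pm$

$$|D_k|=O(r)\ \text{ for all }k,\qquad\pm\sum_{k>m}D_k=\Omega(nr/\ell).\tag{10}$$

Now let $\lambda$ be admissible for a prefix $\rho'$ of $\rho^*$, and obtained from $c$. Apply (6), and complete $\rho^*$ as in $\pi^+$ or $\pi^-$. The $k$th summand in (5) is at most $S_k/2+(\lambda_{\pi(k)}-1/2)D_k+1$. Since $|D_k|\le h+1$ in $\pi^\pm$ before $V$ starts, (2) and (3) give

$$L(\rho',\lambda)\le Z+O(hn+r^2)+\Big(c-\frac12\Big)\sum_{k>m}D_k+O(r)\sum_{j\in V}|\gamma_j|.$$

Choose the completion that makes the third term non-positive, and apply lemma 3. If $1/4\le c\le3/4$, the last term is $\tilde O(rn^{1/3})$, which is $O(r^2)$. Otherwise, it is $\tilde O(rn^{2/3})$, and by (10) the third term outweighs it. This proves (b). □

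### 2.4. THE GAP AND THE PRECEDENCE CONSTRAINTS

The test of [15, section 2.3] fixes the order of two jobs if imposing the opposite order lifts the bound at the root above a known upper bound.

**THEOREM 1**

Let $LB$ be a Lagrangian bound at the root. For every $\eta>0$ there are constants $c_1,c_2>0$ such that, for large $n$, with probability at least $1-\eta$,

$$c_1n^{7/6}\le OPT-LB\le H-LB\le c_2n^{7/6}.$$

W.h.p., the test yields no precedence constraint for any admissible vector.

*Proof*

The choice $c=1/2$ gives $LB\ge Z$. Lemma 4(b), with $\kappa=0$ and the empty prefix, gives $LB\le Z+\tilde O(n)$. The first statement now follows from lemma 2.

At the root, the objective in (5) is a constant plus one term $\lambda_ia_j+(1-\lambda_i)b_j\in[0,1]$ for each pair with $j$ before $i$. The order of a given pair can be reversed by moving one job, at a cost of at most $n$. The resulting value is $Z+\tilde O(n)$, which is below $OPT$ by (9). □

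The other precedence constraints in [15] require two jobs with equal $b_j$, which has probability zero. We may therefore disregard precedence constraints altogether.

## 3. The search tree

The algorithm branches from a node by appending each unscheduled job in turn. It discards a node whose lower bound is at least the current upper bound. Let $N$ be the number of nodes from which it branches. It generates at most $nN+1$ nodes, so both counts have the same exponent.

In the upper estimates, the initial upper bound is assumed to be at most $H$. The lower estimates use only that no upper bound is smaller than $OPT$.

**THEOREM 2**

With a Lagrangian bound and no dominance rules, $N=(n!)^{7/12+o(1)}$ w.h.p.

*Proof*

Let $\kappa<7/12$. By lemma 4(b) and (9), all prefixes of members of $\mathcal F$ have a bound below $OPT$. Hence $N\ge|\mathcal F|$. Letting $\varepsilon\to0$ and $\kappa\to7/12$ gives the lower estimate.

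Conversely, suppose that the algorithm branches from a node $\rho$ of length $m$. Let $\pi$ attain the minimum in (5) for $c=1/2$. From (2), (3) and (9),

$$Q(\pi)+\sum_{k\le m}I_k\le2n^{7/6}\log n.\tag{11}$$

Put $\delta=\ell n^{-5/12}$. By (4), only $o(n)$ positions have $|s_{\pi(k)}-s_k|>\delta$. For each other position there are at most $5n\delta$ candidate jobs, by lemma 1(a). Choosing $m$, the exceptional positions and then the jobs, we obtain

$$N\le(n+1)\,2^n\,n^{o(n)}(5n\delta)^n=(n!)^{7/12+o(1)}.\qquad\square$$

## 4. Dominance criteria

Let $\pi$ be an initial sequence of length $k$. A different ordering $\pi^*$ of the same jobs *dominates* $\pi$ if

$$TC(\pi^*)\le TC(\pi),\qquad C_k(\pi^*)\le\max\Big\{C_k(\pi),\,A_k+\min_{j\notin\pi}a_j\Big\}.\tag{12}$$

Let $i$ be the last job of $\pi$. The algorithm of [15] discards $\pi$ if it is dominated by a sequence obtained in one of three ways:

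- **(R1)** interchange the last two jobs;
- **(R2)** reorder the jobs by Johnson's rule [10], which puts all negative jobs before all positive jobs;
- **(R3)** interchange $i$ with an earlier job $j$ such that $a_i\le a_j$ and $b_i\le b_j$.

We assume that every eligible $j$ is tried in (R3). The proofs do not depend on how the case $TC(\pi^*)=TC(\pi)$ is handled.

### 4.1. THE LAGRANGIAN BOUND

Rule (R3) forces most jobs that wait between the machines to respect a random two-dimensional partial order. Such orders have about $\sqrt{n!}$ linear extensions (see Brightwell [1]), which suggests the exponent $1/2$. For the lower estimate, we apply the rules to the members of $\mathcal F$ until none applies, and show that few members lead to the same result.

**THEOREM 3**

With a Lagrangian bound and rules (R1)–(R3), w.h.p.

$$(n!)^{1/2-o(1)}\le N\le e^{O(n)}\sqrt{n!}.$$

*Proof of the upper estimate*

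Write $i\prec j$ if $b_i<b_j$ and $d_i<d_j$. This implies $a_i<a_j$. The density of $(b,d)$ is at most twice the uniform density on $[0,1]\times[-1,1]$. So the expected number of antichains of size $u$ is at most

$$\binom nu\frac{2^u}{u!}\le\Big(\frac{2e^2n}{u^2}\Big)^u.$$

This tends to 0 for $u=\lceil4\sqrt n\rceil$. By Dilworth's theorem, w.h.p. the jobs can be partitioned into at most $4\sqrt n$ chains. Fix such a partition.

Consider a node from which the algorithm branches, let $\pi$ be as in (11), and put $\delta=n^{-1/4}$. Call a position $k\le m$ *exceptional* if $|s_{\pi(k)}-s_k|>\delta$ or $I_k-I_{k-1}>\delta$. By (4) and (11), there are $\tilde O(n^{5/6})$ positions of the first kind. If there are $u$ of the second kind, then $\sum_{k\le m} I_k\ge\delta u^2/2$, so $u=\tilde O(n^{17/24})$. Call any other position *tight* if $W_k<2\delta$, and *slack* otherwise.

In a tight position, the identity

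$$a_{\pi(k)}=C_{k-1}-A_{k-1}-W_k+(I_k-I_{k-1})$$

confines $a_{\pi(k)}$ to an interval of length $3\delta$ that is determined by the preceding jobs. Also, $s_{\pi(k)}$ is within $\delta$ of $s_k$. By lemma 1(a), there are at most $13\sqrt n$ candidates.

Suppose that slack positions $u<k$ hold jobs $j$ and $i$, respectively, with $i\prec j$. Then

$$b_j-b_i<s_j-s_i\le2\delta\le W_k.$$

Interchange $i$ and $j$ in the prefix of length $k$. By (1), each of $C_u,\dots,C_{k-1}$ strictly decreases. In the expression for $C_k$, the term with index $t$ changes by $0$ if $t<u$, by $a_i-a_j$ if $t=u$, and by $d_i-d_j$ if $u<t<k$. The last term becomes $A_k+b_j\le C_k$. Thus $C_k$ does not increase, and (R3) would have discarded this prefix.

Hence the jobs of each chain that occupy slack positions do so in increasing order. Once the set of jobs in slack positions is known, the next such job is determined by its chain.

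A node is therefore specified by its length, the types of its positions, the set of jobs in slack positions, and one choice per position. There are at most $n$ options in an exceptional position and at most $13\sqrt n$ in any other. We obtain

$$N\le(n+1)\,3^n2^n\,n^{\tilde O(n^{5/6})}(13\sqrt n)^n=e^{O(n)}\sqrt{n!}.\qquad\square$$

*Proof of the lower estimate*

Construct $\mathcal F$ with $0<\kappa<1/2$, and take $\rho\in\mathcal F$, of length $m$. As long as some prefix is dominated through one of the rules, replace it by the dominating sequence. We call each replacement a *step*. All estimates below are uniform in $\rho$.

*Termination.* In a compact ordering of the jobs of $\rho$, the maximum in (12) equals $C_k$. For $k<m$ this holds because $A_{k+1}\le C_k$, and for $k=m$ because $D_m\le-2$. So a step preserves compactness.

A compact ordering has $TC=ma_{\min}+\sum B_k$, and different orderings have different values of $\sum B_k$ with probability 1. Each step thus strictly decreases $\sum B_k$. The process ends in a sequence $\rho^*$ of which no prefix is discarded by the rules. By lemma 4(b) and (9), the algorithm branches from $\rho^*$. It remains to show that at most $n^{o(n)}$ members of $\mathcal F$ lead to the same $\rho^*$.

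*Rule (R2) acts only on short prefixes.* For the current ordering, define

$$e_k=2B_k-S_k^0+1=(S_k-S_k^0)+(1-D_k).$$

Both bracketed terms are non-negative, the second by (1) and compactness. Let $E$ be the initial value of $\sum_{k\le m}e_k$. Lemma 4(a) gives $E=\tilde O(n)$, and each step decreases the sum. Consequently, every ordering in the process has $Q=\tilde O(n)$ when it is completed as in lemma 4(a).

Call a job *in place* if its position and its number differ by at most $n^{2/3}$. By (4) and (8), all but $\tilde O(n^{5/6})$ jobs are in place. Put $k_0=\lceil n^{0.9}\rceil$. By lemma 1(c), some positive job numbered below $k_0/4$ is in place, and so is some negative job numbered between $k_0/2$ and $3k_0/4$. Hence no prefix of length $k_0$ or more is ever in Johnson's order, and (R2) is applied only to shorter prefixes.

*Most jobs are moved only by (R1).* Call a pair *bad* if the earlier job is longer on both machines than the later one. Let $T$ consist of the jobs that, in $\rho$, belong to a bad pair or have fewer than $k_0$ predecessors with smaller $b$. We claim that $|T|=o(n)$ w.h.p. Put $\theta=1/\log n$.

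A bad pair is an inverted pair $i<j$ with $|d_j-d_i|<s_j-s_i$. It contains no starter. If the two signs differ, then $j-i\le r$ and (8) give $|d_i|+|d_j|=o(1)$. By lemma 1(a), this concerns $o(n)$ jobs.

If the signs agree, then $j-i<K$. Pairs with $w(s_j)<\theta$ again concern $o(n)$ jobs. For any other pair, the conditional probability of $|d_j-d_i|<s_j-s_i$, given $s_1,\dots,s_n$, is at most $(s_j-s_i)/\theta$. Summed over all pairs with $j-i<K$, this is at most $2K^2/\theta=o(n)$, and Markov's inequality applies.

Finally, a non-starter with $b_j>\theta$ is preceded by all but $r$ of the $\Omega(n\theta^2)$ jobs with $s<\theta$. Only $o(n)$ jobs have $b_j\le\theta$. This proves the claim.

Two properties hold throughout the process: every bad pair lies within $T$, and every job outside $T$ has at least $k_0$ predecessors with smaller $b$. We check them for each kind of step.

- A step (R1) decreases $\sum B_k$, so it moves the job with the smaller $b$ forward. This preserves both properties.
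- A step (R2) permutes only jobs in the first $k_0$ positions, all of which belong to $T$.
- A step (R3) interchanges a bad pair, which lies within $T$. A job between the two that forms a bad pair with one of them afterwards formed a bad pair with the other one before. Moreover, each job between the two exchanges a predecessor for one with smaller $b$.

*Most jobs move only a short distance.* For a job $x\notin T$ in position $k$, put $\Psi_x=B_k-kb_x$. This is the sum of $b_y-b_x$ over the predecessors $y$ of $x$.

A step (R2) does not change $\Psi_x$. A step (R1) or (R3) that moves $i$ ahead of $j$ decreases $\Psi_x$ by $b_j-b_i$ if $x$ is one of these jobs or lies between them, and leaves it unchanged otherwise. So no $\Psi_x$ ever increases, and $\sum_x\Psi_x$ decreases by at most twice as much as $\sum B_k$. Marking the values in $\rho^*$ by an asterisk, we have

$$\sum_{x\notin T}(\Psi_x-\Psi_x^*)\le E.\tag{13}$$

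Call a job $x$ of $\rho$ *regular* if $x\notin T$, $|d_x|\ge\theta$, and $x$ is in place in both $\rho$ and $\rho^*$. All but $o(n)$ jobs of $\rho$ are regular. If $k$ and $k^*$ are the two positions of a regular job $x$, then

$$S^0_k-S^0_{k^*}-2(k-k^*)b_x=2(\Psi_x-\Psi_x^*)-e_k+e^*_{k^*}.$$

Up to sign, the left-hand side is a sum of $|k-k^*|$ terms $s_t-2b_x=d_x+(s_t-s_x)$ with $|t-x|\le n^{2/3}$. By (8), $|s_t-s_x|\le\theta/2$ in each term. The left-hand side thus has absolute value at least $|k-k^*|\theta/2$. Summing over the regular jobs and using (13), we find

$$\sum|k-k^*|\le8E/\theta=\tilde O(n).$$

Given $\rho^*$, we can recover $\rho$ from the set of irregular jobs, their positions in $\rho$, and the displacements of the regular jobs. These allow at most $2^n$, $n^{o(n)}$ and $(\log n)^{O(n)}$ choices, respectively. Hence $N\ge|\mathcal F|/n^{o(n)}$. Let $\varepsilon\to0$ and $\kappa\to1/2$. □

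### 4.2. THE IGNALL AND SCHRAGE BOUND

A sequence can escape (R3) by letting machine 2 stand idle briefly before every job. The Lagrangian bound limits such idle time through (11). The Ignall and Schrage bound is too weak to do so.

**THEOREM 4**

With the Ignall and Schrage bound, $N=(n!)^{1-o(1)}$ w.h.p., whether or not rules (R1)–(R3) are used.

*Proof*

The whole tree has at most $e\cdot n!$ nodes, so only the lower estimate needs proof. Fix $0<\varepsilon\le1/5$. Choose $\theta>0$ small in terms of $\varepsilon$, and then $\zeta>0$ small in terms of $\theta$, with $1/\zeta$ integral. Constants in $O$-terms are absolute in this proof.

*Construction.* Divide the unit square into cells $(u,v)=[u\zeta,(u+1)\zeta)\times[v\zeta,(v+1)\zeta)$. Consider the cells contained in the region

$$a-b\ge\theta,\qquad b\ge\theta,\qquad a+b\le2-\varepsilon-\theta.$$

Visit them in order of non-decreasing $u+v$, traversing successive diagonals in opposite directions. Consecutive cells then differ by at most 1 in each index. The *partner* of $(u,v)$ is the cell $(v+2,u-1)$, whose jobs have $d_j\le-\theta/2$.

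W.h.p. every cell contains at least $p=\lceil(1-\zeta)\zeta^2n\rceil$ jobs; select $p$ of them. On visiting a cell, schedule the selected jobs of its partner and of the cell itself alternately, beginning with the partner. The resulting sequence $\rho$ contains no job with $s_j>2-\varepsilon$, and w.h.p. it contains all but $O(\theta n)$ of the others. Its length $m$ is thus at least $(1-\varepsilon)n$. The order within each cell is free, so there are $(p!)^{m/p}=n^{m-o(n)}$ such sequences.

By construction,

$$0<a_{\rho(k+1)}-b_{\rho(k)}\le4\zeta.$$

Hence $W_k=0$ and $I_{k+1}-I_k\le4\zeta$ for $k\ge1$. We show that no prefix $\pi$ of $\rho$ is discarded. Let $k$ be its length.

*The rules.* All scheduled jobs have $b_j\ge\theta$, while the job with $a_j=a_{\min}<\theta$ is unscheduled. So (12) requires $C_k(\pi^*)\le A_k+b_{\pi(k)}$, and the last job of $\pi^*$ cannot have a larger $b$ than $\pi(k)$. This excludes (R3). It also excludes (R1) if $\pi(k)$ is positive.

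If $i=\pi(k)$ is negative and $j=\pi(k-1)$, then $b_i-b_j>b_i-a_i\ge\theta/2$. In this case, (R1) increases $TC$ by at least $b_i-b_j-12\zeta>0$.

For $k\le2$, the prefix is already in Johnson's order. Let $k\ge3$, and mark the values for Johnson's order by an asterisk. The values $s_{\pi(t)}$ are within $O(\zeta)$ of a non-decreasing sequence, so $S_t^*\ge S_t-O(\zeta k)$. The values $a_j$ of the negative jobs in $\pi$ differ by $O(\zeta k)$, and both orders begin with such a job. Hence $I_t^*\ge I_t-O(\zeta k)$. Johnson's order begins with $\lceil k/2\rceil$ negative jobs, and in these positions

$$W_t^*\ge a_{\pi^*(1)}-a_{\pi^*(t)}-D^*_{t-1}\ge(t-1)\theta/2-O(\zeta k).$$

By (2), $2TC(\pi^*)-2TC(\pi)\ge\theta k^2/32-O(\zeta k^2)>0$. This excludes (R2).

*The bound.* Let $U$ be the set of jobs with $s_j>2-\varepsilon$. Complete $\rho$ by the $O(\theta n)$ unscheduled jobs outside $U$, followed by $U$ in increasing order of $s_j$. This sequence has $Q=O(\theta n^2)$. All its $|D_k|$ and $I_k$ are $O(\theta n)$, by construction and lemma 1(b). For both $c=0$ and $c=1$, it therefore gives the value $Z+O(\theta n^2)$ in (5).

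For $c=0$, now sort $U$ on $b_j$ instead. This saves $|b_i-b_j|$ for every pair whose order changes. The triangle $s>2-\varepsilon$ contains two closed squares, depending only on $\varepsilon$, such that all points of the first have smaller $s$ and larger $b$ than all points of the second. By lemma 1(a), the saving is at least $c_\varepsilon n^2$ for some constant $c_\varepsilon>0$. For $c=1$, sorting on $a_j$ has the same effect.

If $\theta$ is small enough, the Ignall and Schrage bound of $\rho$ is thus at most $Z-c_\varepsilon n^2/2<OPT$. By (6), the same holds for its prefixes. Hence $N\ge n^{(1-\varepsilon)n-o(n)}$, and we let $\varepsilon\to0$. □

## 5. Conclusions

On continuous uniform data, the Lagrangian bound alone lowers the exponent of the search tree from 1 to $7/12$. The three dominance rules lower it further to $1/2$, although they leave it at 1 when combined with the Ignall and Schrage bound. The gap of order $n^{7/6}$ arises because the two machine loads differ by about $\sqrt n$, and no sequence can absorb this difference cheaply in its last $n^{2/3}$ positions.

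The results are asymptotic, and they do not cover integer processing times from a fixed range, where ties are frequent. Nor do they cover dominance tests against stored nodes, as used in the original algorithm of [9] and in [14]. Since there are only $2^n$ job sets, theorem 3 shows that very many surviving nodes contain the same jobs, which supports the use of such tests. It remains open whether arbitrary job-dependent multipliers can reduce the gap below order $n^{7/6}$.

## References

[1] G. Brightwell, Random $k$-dimensional orders: width and number of linear extensions, Order 9(1992)333–342.

[2] F. Della Croce, M. Ghirardi and R. Tadei, An improved branch-and-bound algorithm for the two machine total completion time flow shop problem, Eur. J. Oper. Res. 139(2002)293–301.

[3] B. Detienne, R. Sadykov and S. Tanaka, The two-machine flowshop total completion time problem: branch-and-bound algorithms based on network-flow formulation, Eur. J. Oper. Res. 252(2016)750–760.

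[4] S.S. Dey, Y. Dubey and M. Molinaro, Branch-and-bound solves random binary IPs in polytime, arXiv:2007.15192 (2020).

[5] A. Frieze and W. Pegden, Separating subadditive Euclidean functionals, arXiv:1501.01944 (2015).

[6] M.R. Garey, D.S. Johnson and R. Sethi, The complexity of flowshop and jobshop scheduling, Math. Oper. Res. 1(1976)117–129.

[7] H. Hoogeveen, L. van Norden and S. van de Velde, Lower bounds for minimizing total completion time in a two-machine flow shop, J. Scheduling 9(2006)559–568.

[8] J.A. Hoogeveen and S.L. van de Velde, Stronger Lagrangian bounds by use of slack variables: applications to machine scheduling problems, Math. Programming 70(1995)173–190.

[9] E. Ignall and L. Schrage, Application of the branch and bound technique to some flow-shop scheduling problems, Oper. Res. 13(1965)400–412.

[10] S.M. Johnson, Optimal two- and three-stage production schedules with setup times included, Naval Res. Logist. Quart. 1(1954)61–68.

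[11] P. Kaminsky and D. Simchi-Levi, The asymptotic optimality of the SPT rule for the flow shop mean completion time problem, Oper. Res. 49(2001)293–304.

[12] J. Kiefer and J. Wolfowitz, On the deviations of the empiric distribution function of vector chance variables, Trans. Amer. Math. Soc. 87(1958)173–186.

[13] S.V. Sevast'janov, On some geometric methods in scheduling theory: a survey, Discr. Appl. Math. 55(1994)59–82.

[14] V. T'kindt, F. Della Croce and C. Esswein, Revisiting branch and bound search strategies for machine scheduling problems, J. Scheduling 7(2004)429–440.

[15] S.L. van de Velde, Minimizing the sum of the job completion times in the two-machine flow shop by Lagrangian relaxation, Ann. Oper. Res. 26(1990)257–268.

[16] C.H. Xia, J.G. Shanthikumar and P.W. Glynn, On the asymptotic optimality of the SPT rule for the flow shop average completion time problem, Oper. Res. 48(2000)615–622.
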